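# Deterministic Goldstein Stationarity for Compositions of Lipschitz Functions of Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A validated descent method is given for objective functions on $\mathbf R^n$ that are bounded below and are computed by a program of length $m$ whose operations are arbitrary Lipschitz functions of at most $q$ arguments. No piecewise smoothness, convexity or directional differentiability is assumed. The method needs enclosures of the intermediate results at points, and a bound $M$ for the Lipschitz constants and the error propagation of the program. It is deterministic and stops at a point whose Goldstein $\epsilon$-subdifferential contains a vector of norm at most $\delta\le1$. Its total work is $(1+\Delta/(\epsilon\delta))(mM/\delta)^{O(q)}$, where $\Delta$ is the initial gap in function values. The exponent therefore depends on the arity of the operations instead of the dimension. Known lower bounds show that its linear growth in $q$ cannot be avoided.

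**Key words:** Nonsmooth optimization, Interval methods, Factorable functions, Goldstein stationarity, Deterministic complexity

**AMS subject classification:** 90C26, 90C60, 65K05, 65G20

## 1. Introduction

This paper deals with the local minimization of a Lipschitz function $f:\mathbf R^n\to\mathbf R$. Let $\partial f$ be Clarke's subdifferential [2], and let
$$\partial_\epsilon f(x)=\operatorname{conv}\bigcup_{y\in B(x,\epsilon)}\partial f(y)$$
be Goldstein's $\epsilon$-subdifferential [5], where $B(x,\epsilon)$ is the closed Euclidean ball. We seek a point for which
$$\operatorname{dist}(0,\partial_\epsilon f(x))\le\delta \tag{1}$$
holds with certainty.

Görges and Ratschek [6] enclose the subgradients near each iterate in a box and descend against its shortest element $g_k$. Their main convergence theorem [6, Theorem 4.1] says that $g_k\to0$ if the level sets are bounded. This does not yield (1). Even for a convex function of two variables, the smallest possible box can contain $0$ arbitrarily far from every stationary point (Example 6.1). The decision is left to a branch and bound phase in $n$ dimensions, for which finite termination is proved but no cost bound is given.

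Much has since been learned about the cost of (1). Let $f$ be $L$-Lipschitz and put $\Delta=f(x_0)-\inf f$. Randomized methods reach (1) with high probability after about $\Delta L^2/(\epsilon\delta^3)$ gradient evaluations [15, 3]. Deterministic methods that use local information about $f$ need $(L/\delta)^{\Omega(n)}$ evaluations for small $\epsilon,\delta$, as shown by Kornowski [9] and by Ding and Yuan [4]. The latter also give a deterministic method with $O((1+\Delta/(\epsilon\delta))(1+4L/\delta)^n)$ evaluations.

The polynomial deterministic bounds that we know from the literature restrict the kind of nonsmoothness. Kong and Lewis [8] need a directional oracle and a finite modulus of nonconvexity. The closest result is that of Jordan, Kornowski, Lin, Shamir and Zampetakis [7]. They treat smooth functions, and also circuits made of sums, products and the operation $\max\{0,\cdot\}$. In these circuits every maximum has its own free bias variable, and Lipschitz bounds are propagated through the circuit.

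We keep a basic premise of [6], namely that $f$ is factorable [12] and that its program is open to inspection. We allow the operations to be *any* Lipschitz functions of at most $q$ arguments. Suppose that the program has length $m$, that its intermediate results can be enclosed to any precision, and that a bound $M$ for its Lipschitz constants and error propagation is known (condition (A) below). For $f$ bounded below and $\delta\le 1$, Theorem 4.1 shows that (1) is reached deterministically with
$$\Bigl(1+\frac{\Delta}{\epsilon\delta}\Bigr)\Bigl(\frac{mM}{\delta}\Bigr)^{O(q)} \tag{2}$$
evaluations and arithmetic operations. This goes beyond the work just described in three respects.

(i) The conclusion concerns $\partial_\epsilon f(x)$ itself. It implies the stopping condition of [6] for every box that contains this set.

(ii) The exponent $n$ is replaced by $O(q)$. For programs made of unary and binary operations, (2) is a polynomial in $m$, $M$, $\Delta/\epsilon$ and $1/\delta$, whatever the dimension and the depth. The order of the exponent is optimal (Remark 4.1).

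(iii) The operations need no regularity beyond the Lipschitz condition. They may have kinks at every place and scale, and only approximate values are used.

The result is theoretical. The constant in the exponent is large, and $M$ can be exponential in $m$ for an unstable program. On their own special classes the methods of [7, 8] remain preferable, as does that of [4] when $q=n$. We do not enclose a local minimizer.

The method consists of a *descent* phase and a *subgradient* phase. The first is the usual Goldstein scheme with null steps, cf. [15, 3]. The second shrinks and tilts a $q$-dimensional patch by means of global searches in $2q+1$ variables, until averaged difference quotients of $f$ are almost linear in all $n$ directions.

The idea of gaining differentiability by nearly maximizing a derivative over deformed curves and surfaces is due to Preiss [14], Lindenstrauss and Preiss [10], and Lindenstrauss, Preiss and Tišer [11]. Increment arguments over successive scales are familiar from affine approximation, see for example [1]. The ingredient that we have not seen elsewhere is a nuclear norm reward for the arguments of each operation. It makes one patch of dimension $q$ serve all operations at once.

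Sections 2 and 3 describe the two phases, and Section 4 contains the proofs. Section 5 explains how the required bounds and enclosures are obtained. Section 6 returns to the box method of [6].

## 2. The descent phase (how to reach a stationary point)

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $\|\cdot\|_*$ for the nuclear norm, and $e_l$ for coordinate vectors.

A *program* of length $m>n$ and arity $q$, where $1\le q\le m$, is a recursion
$$v_i=x_i\quad(i\le n),\qquad v_j=\phi_j(\Pi_jv)\quad(n<j\le m),\qquad f(x)=v_m .$$
Here $\phi_j:\mathbf R^q\to\mathbf R$, and $\Pi_j$ is a given rational $q\times m$ matrix of operator norm at most $1$ whose columns $j,\dots,m$ vanish. Usually $\Pi_j$ just selects at most $q$ earlier results, but linear combinations are allowed. Put
$$V(x)=(v_1,\dots,v_m),\qquad R_j(w)=w_j-\phi_j(\Pi_jw)\quad(w\in\mathbf R^m).$$
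The residuals $R_j$ vanish on the range of $V$. We assume that an integer $M\ge1$ with the following property is known.

**(A)** *The map $V$ and all $\phi_j$ are $M$-Lipschitz, and*
$$|w_m-f(w_1,\dots,w_n)|\le M\sum_{j>n}|R_j(w)|\qquad\text{for all }w\in\mathbf R^m .$$

Every program with Lipschitz operations has such an $M$ (Section 5). An *evaluation* takes a rational point $x$ and a tolerance, and returns a box of at most that width which contains $V(x)$.

For given $\delta$ we set, throughout,
$$\eta=\delta/10,\qquad K=\lceil mM/\eta\rceil,\qquad \theta=K^{-c},$$
where the integer $c$ is a sufficiently large absolute constant. We also write
$$\sigma(x,d)=\frac{f(x+\frac\epsilon2d)-f(x)}{\epsilon/2}.$$
Given $x$ and $d$ with $\|d\|\le1$, the subgradient phase will supply a vector $g$ such that
$$\operatorname{dist}(g,\partial_\epsilon f(x))\le\eta,\qquad g^Td\ge\sigma(x,d)-4\eta. \tag{3}$$

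**ALGORITHM 2.1** (for obtaining a point that satisfies (1))

INPUT: rational $x_0\in\mathbf R^n$, $\epsilon>0$ and $0<\delta\le1$. Set $x:=x_0$.

*Step 1 (Reset).* Set $G:=0$ and $i:=0$.

*Step 2 (Direction).* If $G=0$, set $d:=0$. Otherwise obtain $d$ by rounding the coordinates of $-G/\|G\|$ towards zero to multiples of $\theta$.

*Step 3 (Descent step).* Enclose $\sigma(x,d)$ in an interval of width at most $\eta$. If its upper bound is at most $-\eta$, set $x:=x+\frac\epsilon2d$ and go to Step 1.

*Step 4 (Null step).* Compute $g$ by Algorithm 3.1. Set $G:=G+g$ and $i:=i+1$.

*Step 5 (Termination).* If $\|G\|\le9\eta i$, return $x$. Otherwise go to Step 2.

## 3. The subgradient phase (how to get a safe subgradient)

Let $Q=[-\frac12,\frac12]^q$. A *patch* is a triple $P=(y,h,U)$ with $y\in\mathbf R^n$, $h>0$ and $U\in\mathbf R^{n\times q}$. It stands for the map $t\mapsto y+hUt$ on $Q$. Its *slope* is the mean Jacobian
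$$S(P)=\int_Q D_t\bigl[h^{-1}V(y+hUt)\bigr]\,dt\in\mathbf R^{m\times q}.$$
We have $\|S(P)\|\le M\|U\|$. If $\widehat S$ denotes the first $n$ rows of a matrix $S$, then $\widehat{S(P)}=U$.

For a Lipschitz map $W$, the $i$-th column of $\int_QDW$ is the difference of the means of $W$ over the faces $t_i=\pm\frac12$. Slopes can thus be computed from values, and
$$\Bigl\|\int_QDW-\int_QDW'\Bigr\|\le2\sqrt q\,\sup_Q\|W-W'\|. \tag{4}$$

Let $U_0=(d,0,\dots,0)\in\mathbf R^{n\times q}$. The *merit* of a patch is $\Phi(P)=\Phi(S(P))$, where
$$\Phi(S)=S_{m1}+K^{-2}\Bigl(\|S\|^2+\sum_{j>n}\|\Pi_jS\|_*\Bigr)-K^3\|\widehat S-U_0\|^2. \tag{5}$$
The first and last terms preserve the slope of $f$ in the direction $d$. The term $\|S\|^2$ will make $V$ almost affine along the patch. The nuclear norms will ensure that a motion across the patch changes the arguments of each operation only in ways that a motion along the patch can nearly imitate.

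The *neighbours* of $P$ are the patches
$$\bigl(y+h(Ut+ae_l),\ \theta^7h,\ U+e_lb^T\bigr),\qquad 1\le l\le n,\quad(t,a,b)\in Q\times[0,\theta^6]\times[-\theta,\theta]^q. \tag{6}$$
For each $l$ they are parametrized by a box of dimension $2q+1$. Finally, we attach to $P$ the averaged difference quotients
$$\Lambda(\xi)=\int_Q\frac{f(y+hUt+h\theta^6\xi)-f(y+hUt)}{h\theta^6}\,dt,\qquad\|\xi\|\le2. \tag{7}$$

**ALGORITHM 3.1** (for obtaining a vector that satisfies (3))

INPUT: $x$ and $d$ with $\|d\|\le1$.

*Step 1 (First patch).* Among the patches $(x+ad,\theta\epsilon,U_0)$ with $0\le a\le\epsilon/2$, find a patch $P$ that maximizes $S(P)_{m1}$ to within $\eta/2$.

*Step 2 (Global search).* Find a neighbour $P'$ of $P$ that maximizes $\Phi$ to within $\theta^6$.

*Step 3 (Acceptance).* Enclose $\Phi(P')-\Phi(P)$ in an interval of width at most $\theta^6$. If its lower bound is at least $\theta^6$, set $P:=P'$ and go to Step 2.

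*Step 4 (Output).* Return $g\in\theta\mathbf Z^n$ with $|g_l-\Lambda(e_l)|\le\theta$ for all $l$, where $\Lambda$ belongs to $P$.

The searches are made on uniform rational grids, and the integrals are enclosed by the midpoint rule. The mesh sizes are discussed in the proof of Lemma 4.5.

## 4. Convergence and complexity results

Condition (A) is assumed in the five lemmas below. The notation $\alpha\lesssim\beta$ means $\alpha\le K^{c'}\beta$ with an absolute constant $c'$ that *does not depend on $c$*. Since $K\ge20$, numerical constants and $n,m,q,M,1/\eta$ are all $\lesssim1$. We shall use finitely many conditions of the form $K^{c'}\theta\le1$, and $c$ is fixed so large that all of them hold.

**LEMMA 4.1.** *Algorithm 3.1 accepts at most $4M\theta^{-6}$ neighbours. Every current patch satisfies*
$$\|U-U_0\|\le\eta/M,\qquad S(P)_{m1}\ge\sigma(x,d)-2\eta. \tag{8}$$
*The points of these patches and their neighbours, and the points occurring in (7), lie in $B(x,\epsilon)$. The final patch satisfies*
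$$\Phi(P')\le\Phi(P)+3\theta^6\quad\text{for all its neighbours }P'. \tag{9}$$

*Proof.* For a patch of Step 1, with $h=\theta\epsilon$,
$$S_{m1}=h^{-1}\bigl[f(x+(a+\tfrac h2)d)-f(x+(a-\tfrac h2)d)\bigr].$$
The mean of this over $a\in[0,\epsilon/2]$ differs from $\sigma(x,d)$ by at most $M\theta\le\eta/2$. Hence the first patch $P_0$ satisfies (8), and
$$\Phi(P_0)\ge S(P_0)_{m1}\ge\max\{-M,\ \sigma(x,d)-\eta\}.$$

Let $P'=(y',h',U')$ be a neighbour of a patch that satisfies (8). Then $\|U'\|\le2$ and $\|S(P')\|\le2M$. The middle term of (5) is at most $6m^2M^2K^{-2}\le\eta$. If $P'$ is accepted, then
$$\Phi(P_0)\le\Phi(P')\le S(P')_{m1}+\eta-K^3\|U'-U_0\|^2 .$$
This gives the second part of (8), and also $K^3\|U'-U_0\|^2\le4M$. The first part follows because $K^3\ge10M^3/\eta^2$. The merit stays in $[-M,3M]$ and grows by at least $\theta^6$ at each acceptance, which bounds the number of acceptances.

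For a current patch $(y,h,U)$, the next centre and all points named in the lemma are within $2\sqrt q\,h$ of $y$. The successive values of $h$ sum to at most $2\theta\epsilon$. All these points are therefore within $\epsilon/2+4\sqrt q\,\theta\epsilon\le\epsilon$ of $x$. Finally, (9) follows from the tolerances in Steps 2 and 3. □

From now on $P=(y,h,U)$ is the final patch and $S=S(P)$. Replacing every $\phi_j$ by $h^{-1}\phi_j(h\,\cdot)$ and $P$ by $(y/h,1,U)$ preserves (A), all slopes and $\Lambda$. In Lemmas 4.2–4.4 we may therefore take $h=1$.

We shall often use that, for bounded measurable $H:\mathbf R^q\to\mathbf R$,
$$\Bigl|\int_QH(t+\zeta)\,dt-\int_QH(t)\,dt\Bigr|\le2\sqrt q\,\|\zeta\|\sup|H|. \tag{10}$$

The next lemma tests (9) on a slightly deformed patch.

**LEMMA 4.2.** *Let $1\le l\le n$, and let $\psi:\mathbf R^q\to[0,\theta^6]$ be $\lambda$-Lipschitz with $\lambda\le\theta$. Let $\omega$ be the measure of the set of $t\in Q$ for which $\psi$ is not affine on $t+\theta^7Q$. Put*
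$$W(t)=\int_QV\bigl(y+U(t+\theta^7s)+\psi(t+\theta^7s)e_l\bigr)\,ds,\qquad t\in\mathbf R^q. \tag{11}$$
*Then $W$ is $C^1$, $\|DW\|\le2M$ and $\|\int_QDW-S\|\lesssim\theta^6$. Moreover, for every $j>n$,*
$$\int_Q\|DW-S\|^2\lesssim\theta^6+\lambda^2+\omega,\qquad\int_Q\|\Pi_jDW\|_*-\|\Pi_jS\|_*\lesssim\theta^6+\lambda^2+\omega .$$

*Proof.* The map $W$ is a moving average of a Lipschitz map whose Jacobian has norm at most $M(\|U\|+\lambda)\le2M$ almost everywhere. This gives the first two assertions. Since $\|W(t)-V(y+Ut)\|\lesssim\theta^6$, inequality (4) shows that $T=\int_QDW$ satisfies $\|T-S\|\lesssim\theta^6$.

If $t\in Q$ and $\psi$ is affine on $t+\theta^7Q$, then $DW(t)$ is exactly the slope of the neighbour (6) with parameters $l$, $t$, $a=\psi(t)$, $b=\nabla\psi(t)$. On the matrices of norm at most $2M$, the function $\Phi$ is bounded and Lipschitz with constants $\lesssim1$. Hence (9) gives
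$$\int_Q\Phi(DW)-\Phi(T)\lesssim\theta^6+\omega .$$
The left side equals
$$K^{-2}\int_Q\|DW-T\|^2+K^{-2}\sum_{j>n}\Bigl(\int_Q\|\Pi_jDW\|_*-\|\Pi_jT\|_*\Bigr)-K^3\int_Q\|\widehat{DW}-\widehat T\|^2 .$$
The last integral is a variance, so it is at most $\int_Q\|\widehat{DW}-U\|^2\le\lambda^2$. All other terms are nonnegative by Jensen's inequality. Each of them is therefore $\lesssim\theta^6+\lambda^2+\omega$. Replacing $T$ by $S$ changes them by $\lesssim\theta^6$. □

Let $W_0$ be the map (11) for $\psi\equiv0$. For $1\le l\le n$ let $W_l$ be the map (11) for $\psi\equiv\theta^6$, and put $Y_l=W_l-W_0$. Thus $\|Y_l\|\le M\theta^6$ everywhere.

**LEMMA 4.3.** (i) *For $0\le l\le n$ and $\|\zeta\|\le\theta^3$,*
$$\int_Q\|W_l(t+\zeta)-W_l(t)-S\zeta\|\,dt\lesssim\theta^3\|\zeta\| .$$
(ii) *Let $j>n$, and let $u\in\mathbf R^q$ be a unit vector with $\|u^T\Pi_jS\|\le\theta^2$. Then*
$$\int_Q|u^T\Pi_jY_l|\lesssim\theta^7\qquad(1\le l\le n).$$

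*Proof.* Lemma 4.2 with $\lambda=\omega=0$ and the Cauchy–Schwarz inequality give
$$\int_Q\|DW_l-S\|\lesssim\theta^3 . \tag{12}$$
By (10), this remains true after a shift of length at most $\theta^3$. Integration along the segment from $t$ to $t+\zeta$ proves (i).

For (ii), put $A=\Pi_jS$ and $A_0=A-uu^TA$. The matrix $A_0$ is square and $u^TA_0=0$, so $A_0b=0$ for some unit vector $b$. Let $N$ be obtained from a singular value decomposition of $A_0$ by replacing each positive singular value by $1$. Then $u^TN=0$ and $Nb=0$, so both matrices $N\pm ub^T$ have operator norm $1$. Consequently, with the trace inner product,
$$|u^TXb|\le\|X\|_*-\langle N,X\rangle\ \text{ for all }X\in\mathbf R^{q\times q},\qquad\langle N,A\rangle=\|A_0\|_*\ge\|A\|_*-\theta^2. \tag{13}$$

Let $W$ be the map (11) for the zigzag function
$$\psi(t)=\theta\operatorname{dist}(b^Tt,\,2\theta^5\mathbf Z).$$
This function has values in $[0,\theta^6]$, and $\lambda=\theta$. It is affine on $t+\theta^7Q$ unless $b^Tt$ is within $\sqrt q\,\theta^7$ of $\theta^5\mathbf Z$. For $t$ uniform in $Q$, the variable $b^Tt$ ranges over an interval of length at most $\sqrt q$. Its density is at most $\sqrt q$, because some coordinate of $b$ has modulus at least $1/\sqrt q$. Hence $\omega\lesssim\theta^2$. Lemma 4.2 and (13) now give
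$$\int_Q|u^T\Pi_jDW\,b|\le\int_Q\|\Pi_jDW\|_*-\Bigl\langle N,\Pi_j\int_QDW\Bigr\rangle\lesssim\theta^2 .$$
The same bound holds for $W_0$ and $W_l$, by (12) and $\|u^TA\|\le\theta^2$. So the function
$$H=|u^T\Pi_jDW_0\,b|+|u^T\Pi_jDW\,b|+|u^T\Pi_jDW_l\,b|$$
satisfies $\int_QH\lesssim\theta^2$ and $0\le H\le6M$.

For any $t$, the segment from $t$ to $t+2\theta^5b$ contains points $t',t''$ with $\psi(t')=0$ and $\psi(t'')=\theta^6$. Since $\psi$ is $\theta$-Lipschitz,
$$\|W(t')-W_0(t')\|+\|W(t'')-W_l(t'')\|\lesssim\theta^8 .$$
Follow $W_0$ from $t$ to $t'$, then $W$ from $t'$ to $t''$, and then $W_l$ from $t''$ back to $t$. This yields
$$|u^T\Pi_jY_l(t)|\lesssim\theta^8+\int_0^{2\theta^5}H(t+ab)\,da .$$
Integrate over $t\in Q$ and use (10). The result is $\lesssim\theta^8+\theta^5(\theta^2+\theta^5)\lesssim\theta^7$. □

We next show that linear interpolation between $W_0,\dots,W_n$ is almost a run of the program. Each operation is checked separately, so no loss accumulates with the depth.

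**LEMMA 4.4.** *For $\|\xi\|\le2$ we have $\bigl|\Lambda(\xi)-\sum_l\xi_l\Lambda(e_l)\bigr|\lesssim\theta$.*

*Proof.* For each $j>n$ take a singular value decomposition $\Pi_jS=\sum_{i=1}^q\kappa_iu_ib_i^T$ with orthonormal bases $(u_i)$ and $(b_i)$. Define
$$\tau_{jl}(t)=\sum_{\kappa_i>\theta^2}\frac{u_i^T\Pi_jY_l(t)}{\kappa_i}\,b_i,\qquad r_{jl}(t)=Y_l(t)-S\tau_{jl}(t).$$
Then $\Pi_jr_{jl}=\sum_{\kappa_i\le\theta^2}u_iu_i^T\Pi_jY_l$. From $\|Y_l\|\le M\theta^6$ and Lemma 4.3(ii) we obtain
$$\|\tau_{jl}(t)\|\le M\theta^4,\qquad\int_Q\|\Pi_jr_{jl}\|\lesssim\theta^7. \tag{14}$$

Put $\rho=2nM\theta^4$, $Z=[-q\rho,q\rho]^q$ and $Z^+=[-(q+1)\rho,(q+1)\rho]^q$. Every $\zeta\in Z^+$ has $\|\zeta\|\lesssim\theta^4$, and hence $\|\zeta\|\le\theta^3$. Write $\operatorname{av}$ for the mean with respect to $\zeta$. Since $(1+1/q)^q<3$,
$$\operatorname{av}_ZH(\zeta+\tau)\le3\operatorname{av}_{Z^+}H(\zeta)\qquad\text{if }H\ge0\text{ and }\|\tau\|\le\rho. \tag{15}$$

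Each $W_l(t+\zeta)$ lies within distance $\lesssim\theta^7$ of the range of $V$, and $R_j$ is $2M$-Lipschitz. Hence
$$|R_j(W_l(t)+S\zeta)|\lesssim\theta^7+\|W_l(t+\zeta)-W_l(t)-S\zeta\| .$$
By Lemma 4.3(i) and (14), the function
$$E(t)=\sum_{j>n}\Bigl(\sum_{l=0}^n\operatorname{av}_{Z^+}|R_j(W_l(t)+S\zeta)|+\sum_{l=1}^n\|\Pi_jr_{jl}(t)\|\Bigr)$$
therefore satisfies $\int_QE\lesssim\theta^7$.

Now fix $t\in Q$ and $j>n$. The definition of $R_j$ gives
$$|R_j(w+r)-R_j(w)-e_j^Tr|\le M\|\Pi_jr\|\qquad(w,r\in\mathbf R^m). \tag{16}$$
We apply this twice. First take $w=W_0(t)+S(\zeta+\tau_{jl})$ and $r=r_{jl}$, so that $w+r=W_l(t)+S\zeta$. Averaging over $Z$ and using (15), we obtain
$$|e_j^Tr_{jl}(t)|\lesssim E(t).$$
Secondly, take $w=W_0(t)+S(\zeta+\sum_l\xi_l\tau_{jl})$ and $r=\sum_l\xi_lr_{jl}$. Here $\|\sum_l\xi_l\tau_{jl}\|\le\rho$, and $w+r$ is the vector
$$w_\xi=W_0(t)+S\zeta+\sum_l\xi_lY_l(t),$$
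which does not depend on $j$. By (15), (16) and the preceding estimate,
$$\operatorname{av}_Z|R_j(w_\xi)|\lesssim E(t)\qquad\text{for all }j>n .$$

The first $n$ coordinates of $w_\xi$ are $y+U(t+\zeta)+\theta^6\xi$. Put
$$H_\xi(t)=f(y+Ut+\theta^6\xi)-f(y+Ut).$$
Apply (A) to $w_\xi$ and to the corresponding vector for $\xi=0$, and subtract. This gives
$$\operatorname{av}_Z\Bigl|H_\xi(t+\zeta)-\sum_l\xi_l\,e_m^TY_l(t)\Bigr|\lesssim E(t). \tag{17}$$
We have $e_m^TY_l(t)=\int_QH_{e_l}(t+\theta^7s)\,ds$ and $\int_QH_\xi=\theta^6\Lambda(\xi)$. Since $|H_\xi|\le2M\theta^6$, inequality (10) shows that the shifts by $\zeta$ and $\theta^7s$ change the integrals over $t\in Q$ by $\lesssim\theta^9$. Integrating (17) over $Q$ and dividing by $\theta^6$ proves the lemma. □

**LEMMA 4.5.** *The output of Algorithm 3.1 satisfies (3). The algorithm needs $K^{O(q)}$ evaluations and rational operations, and no tolerance smaller than $\epsilon\,2^{-K^{O(1)}}$.*

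*Proof.* By Lemma 4.4 and Step 4, $|g^T\xi-\Lambda(\xi)|\lesssim\theta$ for $\|\xi\|\le2$. By the choice of $c$, this error is at most $\eta/2$.

Lebourg's mean value theorem [2, Theorem 2.3.7] says that $f(z')-f(z)=p^T(z'-z)$ for a subgradient $p$ at some point between $z$ and $z'$. The points in (7) lie in $B(x,\epsilon)$, so
$$\Lambda(\xi)\le\max\{p^T\xi:p\in\partial_\epsilon f(x)\}.$$
As $\partial_\epsilon f(x)$ is compact and convex,
$$\operatorname{dist}(g,\partial_\epsilon f(x))=\max_{\|\xi\|\le1}\Bigl(g^T\xi-\max_{p\in\partial_\epsilon f(x)}p^T\xi\Bigr)\le\eta .$$

Next let $H$ be the partial derivative of $h^{-1}f(y+hUt)$ with respect to $t_1$. Then $\int_QH=S_{m1}$, and $\Lambda(Ue_1)$ is the mean of $\int_QH(t+ae_1)\,dt$ over $a\in[0,\theta^6]$. By (10), $|\Lambda(Ue_1)-S_{m1}|\le\eta/2$. Since $\Lambda$ is $M$-Lipschitz, (8) gives $|\Lambda(d)-\Lambda(Ue_1)|\le\eta$. Thus
$$g^Td\ge S_{m1}-2\eta\ge\sigma(x,d)-4\eta,$$
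and (3) is proved.

It remains to count the work. The constants in $O(\cdot)$ may now depend on the fixed number $c$. Consider a patch $(y',h',U')$ with $\|U'\|\le2$. The midpoint rule with $\nu^{q-1}$ nodes on each face, using evaluations of width $h'/\nu$, encloses its slope with error $\lesssim1/\nu$. Singular values of a rational matrix can be approximated in polynomial time. Hence a merit can be enclosed to the required width $K^{-O(1)}$ at cost $K^{O(q)}$. The same is true of $\Lambda(e_l)$.

By (4), the merit of the neighbour (6) is Lipschitz in $(t,a,b)$ with constant $\lesssim\theta^{-7}$. For Step 2 it thus suffices to search $n$ grids of mesh $K^{-O(1)}$ in dimension $2q+1$. In Step 1, $S_{m1}$ is $2M/\theta$-Lipschitz in $a/\epsilon$, so $K^{O(1)}$ grid points suffice. By Lemma 4.1 there are $K^{O(1)}$ iterations, each of which multiplies $h$ by $\theta^7$. Both bounds follow. □

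**THEOREM 4.1.** *There is an absolute constant $C$ with the following property. Let $f$ be bounded below and be given by a program of length $m$ and arity $q$ that satisfies (A). Let $x_0$, $\epsilon>0$ and $0<\delta\le1$ be rational, and put $\Delta=f(x_0)-\inf f$ and $K=\lceil10mM/\delta\rceil$. Then Algorithm 2.1 returns a point $x$ with*
$$f(x)\le f(x_0),\qquad\operatorname{dist}(0,\partial_\epsilon f(x))\le\delta .$$
*It makes at most $20\Delta/(\epsilon\delta)$ descent steps and uses at most*
$$\Bigl(1+\frac\Delta{\epsilon\delta}\Bigr)K^{Cq}$$
*evaluations and rational operations. No evaluation needs a tolerance smaller than $\epsilon\,2^{-K^C}$.*

*Proof.* A descent step lowers $f$ by at least $\epsilon\eta/2=\epsilon\delta/20$, which bounds the number of these steps.

Consider consecutive null steps at a point $x$, and let $G_i$ be the sum after $i$ of them. At a null step $\sigma(x,d)>-2\eta$. So (3) gives $g^Td\ge-6\eta$ and $\|g\|\le2M$. The rounding error in Step 2 is at most $\sqrt n\,\theta\le\eta/(2M)$. Therefore $g^TG_i\le7\eta\|G_i\|$, also when $G_i=0$, and
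$$\|G_{i+1}\|^2\le(\|G_i\|+7\eta)^2+4M^2 .$$
By induction, $\|G_i\|\le7\eta i+2M\sqrt i$. Since $K\ge M/\eta$, Step 5 applies after at most $K^2$ consecutive null steps.

On termination, $G_i/i$ has norm at most $9\eta$. By (3) and convexity, it lies within $\eta$ of $\partial_\epsilon f(x)$. This proves (1). The cost bounds follow from Lemma 4.5. □

The theorem extends to locally Lipschitz data under the level set assumption of [6]. Note that every locally Lipschitz function is a program with a single operation of arity $n$.

**COROLLARY 4.1.** *Let the $\phi_j$ be locally Lipschitz, let $X=\{f\le f(x_0)\}$ be bounded, and let $\epsilon\le1$. Suppose that Lipschitz constants of the $\phi_j$ on $\Pi_jV(X+B(0,2))$ are known. Then Theorem 4.1 holds with a number $M$ computed from these constants. If the algorithm is run with parameters $\epsilon_k,\delta_k\to0$, its outputs are bounded, and each accumulation point $x^*$ satisfies $0\in\partial f(x^*)$.*

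*Proof.* Extend each $\phi_j$ from the stated set to $\mathbf R^q$ with the same Lipschitz constant [13], and truncate $\phi_m$ from below at $\inf f$. The new program satisfies (A) by Section 5, and it has the same $V$ on $X+B(0,2)$. The iterates stay in $X$, and all evaluations take place within distance $\epsilon$ of an iterate. A run for the old program is therefore also a run for the new one, and the two sets $\partial_\epsilon f(x)$ agree.

Let $\beta>0$. By upper semicontinuity, the convex set $\partial f(x^*)+B(0,\beta)$ contains $\partial f(z)$ for all $z$ near $x^*$. Along a subsequence it therefore contains vectors of norm at most $\delta_k$. Hence $\operatorname{dist}(0,\partial f(x^*))\le\beta$ for every $\beta>0$. □

**REMARK 4.1** (*The exponent must grow linearly in $q$*). Ding and Yuan [4, Theorem 2.2] prove the following for $q\ge3$, $\epsilon<1$ and $\delta<1/3$. Let $T\ge1$ be an integer with
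$$T+1\le\Bigl(\frac{1-\delta}{2\delta}\Bigr)^{(q-2)/2}.$$
Then every deterministic algorithm with a local oracle fails to reach (1) within $T$ calls for some $1$-Lipschitz $f$ on $\mathbf R^q$ with $\Delta\le1$. Such an $f$ is a program with $m=q+1$ and $M=2$, and one oracle call simulates one evaluation.

Take $\epsilon=1/2$ and $\delta\le\min\{1/q,1/10\}$. Then $K\le\delta^{-4}$ and $(1-\delta)/(2\delta)\ge\delta^{-1/2}$. Up to an additive constant, $K^{(q-2)/16}$ evaluations are therefore necessary.

**REMARK 4.2** (*Number lengths*). The vectors $d$ and $g$ lie in $\theta\mathbf Z^n$. All grid parameters can be given a common denominator $K^{O(1)}$, and $h=\epsilon\theta^{1+7i}$ with $i\le K^{O(1)}$. If enclosures are rounded outwards to dyadic bounds, all numbers thus have length polynomial in $K$, in the length of the rational data and in $\log(2+\Delta+\|V(x_0)\|)$. Apart from the time spent inside the evaluations, the theorem bounds the bit complexity up to such a polynomial factor.

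## 5. About the bounds and enclosures needed

A number $M$ can be computed in one pass through the program. Suppose that
$$|\phi_j(\Pi_jw)-\phi_j(\Pi_jw')|\le\sum_{i<j}L_{ji}|w_i-w'_i| .$$
Such constants can be read off from inclusions of the subdifferentials of the single operations, as constructed in [6, Section 6]. Put
$$\mu_i=1\quad(i\le n),\qquad\mu_j=1+\sum_{i<j}L_{ji}\mu_i\quad(j>n).$$
Induction on $j$ shows that $v_j$ is a $\mu_j$-Lipschitz function of $x$ and that
$$|w_j-v_j(w_1,\dots,w_n)|\le\mu_j\sum_{i>n}|R_i(w)| .$$
Hence (A) holds as soon as $M$ is at least $\sqrt m\max_j\mu_j$ and at least the Lipschitz constant of every $\phi_j$. This estimate can be very pessimistic.

**EXAMPLE 5.1.** Let $z^0=x$ and $z^{i+1}=\varphi^i(A_iz^i)$, and let $f$ be the single component of the last layer. Suppose that the rational matrices $A_i$ have operator norm at most $1$, and that $\varphi^i$ applies an arbitrary $1$-Lipschitz function to each coordinate. Here $q=1$. No layer amplifies Euclidean errors, so (A) holds with $M=\lceil\sqrt m\,\rceil$. If $f$ is bounded below, the work is polynomial in $m$, $\Delta/\epsilon$ and $1/\delta$, for any depth.

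An evaluation only requires that each $\phi_j$ can be enclosed to any precision at rational points. If each operation is carried out with error at most $\beta$, the norm $e$ of the accumulated error grows in one step to at most $(M+1)e+\beta$. Thus $O(m\log(M+1))$ guard digits suffice.

Case distinctions are permitted inside an operation, provided that the operation as a whole is Lipschitz. A discontinuous comparison is not permitted as an operation of its own.

## 6. What outer approximations can certify

The local algorithm of [6] chooses a box $F'_k\supseteq\partial f(X_k)$, where $X_k$ is the cube with centre $x_k$ and edge length $\epsilon$. It takes the shortest vector $g_k\in F'_k$ and performs an exact line search along $d_k=-g_k/\|g_k\|$. Under the hypotheses of [6], the conclusion $g_k\to0$ can be sharpened.

**THEOREM 6.1.** *If $f$ is locally Lipschitz and has bounded level sets, this iteration reaches $g_k=0$ after finitely many steps.*

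*Proof.* Suppose that $g_k\ne0$ for all $k$. Each coordinate of $g_k$ is the point nearest to $0$ in the corresponding interval of $F'_k$. So $p_i(d_k)_i\le0$ for all $p\in F'_k$ and all $i$, with strict inequality if $(d_k)_i\neq0$. The values $f(x_k)$ decrease and converge, and the iterates are bounded.

Choose a point $x^*$, an index $i$ and an infinite set of $k$ with $\|x_k-x^*\|\le\epsilon/8$ and $|(d_k)_i|\ge n^{-1/2}$. For these $k$ the ball $B^*=B(x^*,\epsilon/4)$ lies in $X_k$. Hence $p_i\ne0$ on the compact set $\partial f(B^*)$, and so $|p_i|\ge\beta>0$ there. Lebourg's theorem, applied between $x_k$ and $x_k+\frac\epsilon8d_k$, gives
$$f(x_{k+1})\le f(x_k)-\frac{\beta\epsilon}{8\sqrt n}$$
for infinitely many $k$. This contradicts the convergence of $f(x_k)$. □

Even $g_k=0$ does not give (1), which is why Sections 2 and 3 do not work with subgradient boxes.

**EXAMPLE 6.1.** The convex function $f(x)=|x_1-x_2|+\frac12|x_1+x_2|$ has bounded level sets, and its only stationary point is $0$. At $x=(a,a)$ with $a>\epsilon$, it has the subgradients $(\frac32,-\frac12)$ and $(-\frac12,\frac32)$. Every box containing them contains $0$, so the box iteration stops at once. Yet every $p\in\partial_\epsilon f(x)$ satisfies $p_1+p_2=1$, and hence $\|p\|\ge1/\sqrt2$.

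## References

1. Bates, S., Johnson, W.B., Lindenstrauss, J., Preiss, D. and Schechtman, G. (1999), Affine approximation of Lipschitz functions and nonlinear quotients, *Geometric and Functional Analysis* 9: 1092–1127.
2. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*. Wiley, New York.
3. Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S. and Ye, G. (2021), A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, arXiv:2112.06969.
4. Ding, Y. and Yuan, Y. (2026), Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082.
5. Goldstein, A.A. (1977), Optimization of Lipschitz continuous functions, *Mathematical Programming* 13: 14–22.
6. Görges, C. and Ratschek, H. (1999), Global interval methods for local nonsmooth optimization, *Journal of Global Optimization* 14: 157–179.
7. Jordan, M.I., Kornowski, G., Lin, T., Shamir, O. and Zampetakis, M. (2023), Deterministic nonsmooth nonconvex optimization, arXiv:2302.08300.
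8. Kong, S. and Lewis, A.S. (2024), The cost of nonconvexity in deterministic nonsmooth optimization, *Mathematics of Operations Research* 49.
9. Kornowski, G. (2026), The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837.
10. Lindenstrauss, J. and Preiss, D. (1996), Almost Fréchet differentiability of finitely many Lipschitz functions, *Mathematika* 43: 393–412.
11. Lindenstrauss, J., Preiss, D. and Tišer, J. (2012), *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*. Princeton University Press, Princeton.
12. McCormick, G.P. (1983), *Nonlinear Programming*. Wiley, New York.
13. McShane, E.J. (1934), Extension of range of functions, *Bulletin of the American Mathematical Society* 40: 837–842.
14. Preiss, D. (1990), Differentiability of Lipschitz functions on Banach spaces, *Journal of Functional Analysis* 91: 312–345.
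15. Zhang, J., Lin, H., Jegelka, S., Sra, S. and Jadbabaie, A. (2020), Complexity of finding stationary points of nonconvex nonsmooth functions, *Proceedings of the 37th International Conference on Machine Learning*.
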